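# Bounded Risk-Sensitive Markov Games at Long Horizons: Probability Weighting and the Threshold between Iterative Reasoning and PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantal level-$k$ reasoning is used in Markov games partly because equilibria are hard to compute. We determine how precise agents can be before this reasoning stops finding equilibria. We consider two-player games with positive rewards in an interval of length $\Delta$, power utility, a regular probability weighting function $w$, and a long effective horizon $H$. For agents who plan with optimal values and act with Boltzmann precision $\beta$, as in the model of Tian, Sun and Tomizuka, the threshold is $\beta\Delta=(\sqrt8/c_w+o(1))H^{-3/2}$, with an explicit constant $c_w$. Below it, every game has a unique equilibrium, and the hierarchy converges to it geometrically. Any fixed factor above it, uniqueness and convergence fail in some games, and approximating an equilibrium is PPAD-hard. For entropy-regularized agents with linear utility, expected utility is a singular case. The threshold has order $H^{-1}$ when $w$ is the identity. For every other regular $w$ it has order $H^{-3/2}$, with PPAD-hardness a constant factor above it.

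## 1 Introduction

Markov games describe agents who interact over time, but their stationary equilibria are PPAD-hard to compute. Tian, Sun and Tomizuka (2021) proposed the bounded risk-sensitive Markov game (BRSMG) as a tractable and more realistic alternative. Each agent evaluates outcomes by cumulative prospect theory (CPT), chooses noisily, and responds to an opponent who reasons one level less deeply. They showed that each level can be computed by value iteration, and they gave a gradient method for learning rewards, levels and risk parameters.

However, their analysis treats one level at a time. It does not say how the hierarchy relates to the equilibrium that it replaces. When does deeper reasoning approach equilibrium? When it does not, could a better algorithm succeed? And does risk sensitivity change the answers, or only the constants?

In this work, we answer these questions for long horizons, in the worst case over two-player games with positive rewards. We study the value rule of Tian et al., which takes a maximum over future actions, and the soft rule of entropy-regularized planning.

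**Contributions.** Under the regularity condition on $w$ in Assumption 1, we prove the following.

1. For the max rule, level-$k$ convergence and PPAD-hardness meet at the same asymptotic threshold, including its constant (Theorems 1 and 2). Unless PPAD has polynomial-time algorithms, no efficient method covers an asymptotically larger range of precisions than iterative reasoning.
2. For the soft rule, every nonlinear weighting gives a threshold of order $H^{-3/2}$ (Theorems 1 and 3). Expected utility with linear utility gives order $H^{-1}$ (Proposition 1). Thus any fixed distortion of probabilities, however slight, costs a factor of order $\sqrt H$.
3. In the convergent range of Theorem 1, inferring an agent's level requires a number of observations exponential in that level (Corollary 1).

## 2 Related Work

**Bounded rationality.** Quantal response is due to McKelvey and Palfrey (1995), and the quantal level-$k$ model to Stahl and Wilson (1994). Cui and Koeppl (2021) proved that iteration under both of our value rules contracts at sufficiently high temperature in mean field games. Wang (2026) gives sharp spectral thresholds for logit fixed points. Our question is the dependence on the horizon and on $w$, together with a matching computational barrier.

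**Risk sensitivity.** CPT was introduced by Tversky and Kahneman (1992). Its nested use in dynamic programming follows Lin and Marcus (2013). Mazumdar, Panaganti and Shi (2024) and Zhang and Mazumdar (2025) showed that sufficient convex risk aversion, combined with quantal response, can make equilibria tractable. Theorem 3 shows that nested probability weighting can have the opposite effect.

**Complexity of equilibria.** Daskalakis, Golowich and Zhang (2023) and Jin, Muthukumar and Sidford (2023) proved PPAD-hardness of stationary equilibria. We reduce from Pure-Circuit (Deligkas et al. 2022), which Farina et al. (2026) also apply to Markov games. These results do not locate the precision at which hardness begins. The coincidence of a uniqueness threshold with a computational one was established for counting problems by Weitz (2006) and Sly (2010).

**Techniques.** The factor $\sqrt H$ is the maximal variation of a bounded martingale (Mertens and Zamir 1977). Our sharp upper bound uses a distorted form of the likelihood-ratio identity (Williams 1992). Proposition 1 is a benchmark whose proof adapts Tevzadze's (2008) argument for quadratic backward stochastic differential equations.

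## 3 Preliminaries

### 3.1 Markov Game

A game has a finite state space $\mathcal S$, finite action sets $A^1,A^2$, a deterministic transition map $\mathcal T$, and a discount factor $\tilde\gamma\in(0,1)$. The rewards $R^1,R^2$ lie in $[R_{\min},R_{\max}]$, where $1\le R_{\min}<R_{\max}$ are fixed. Put $\Delta=R_{\max}-R_{\min}$. Policies are stationary. We write $a$ for the action of player $i$, $b$ for that of the opponent $-i$, and $s'=\mathcal T(s,a,b)$.

### 3.2 Cumulative Prospect Theory

All outcomes are gains, with utility $u(x)=x^\alpha$ for some $\alpha\in(0,1]$. Given outcomes $X_1\ge\dots\ge X_n$, let $G_j$ be the total probability of the first $j$. Their weighted value is
$$\mathbb C[X]=X_n+\sum_{j<n}(X_j-X_{j+1})\,w(G_j).\tag{1}$$
This functional is monotone and commutes with increasing affine maps.

**Assumption 1.** The function $w$ is an increasing bijection of $[0,1]$ and is $C^1$ on $(0,1)$ with $w'>0$. For some $L$, it satisfies $p\,w'(p)\le Lw(p)$ and $(1-p)w'(p)\le L(1-w(p))$.

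This holds for the identity and for the Tversky–Kahneman function $p^\nu/(p^\nu+(1-p)^\nu)^{1/\nu}$ with $\nu\in[0.4,1]$. Tian et al. use $\nu=0.5$. We assume it throughout.

For $t\in[0,1]$, define $\psi_t$ on $[0,1]$ by $\psi_t(0)=\psi_t(1)=0$ and
$$\psi_t(w(p))=2w'(p)\min\{p(1-t),\,t(1-p)\}.$$
Let $\hat\psi_t$ be its least concave majorant. The *weighting constant* is
$$c_w=\sup_t\Big(\int_0^1\hat\psi_t'(y)^2\,dy\Big)^{1/2}.$$
Assumption 1 gives $\psi_t(y)\le2L\min\{y,1-y\}$. Hence $\hat\psi_t$ vanishes at both endpoints, $|\hat\psi_t'|\le2L$, and $0<c_w\le 2L$. For the identity the integral is $4t(1-t)$, so $c_{\rm id}=1$.

### 3.3 Quantal Level-$k$ Model

Both players share $\alpha,w,\tilde\gamma$ and a precision $\beta>0$. Against $\pi^{-i}$, player $i$ solves
$$Q^i(s,a)=\mathbb C_{b\sim\pi^{-i}(\cdot|s)}\big[u\big(R^i(s,a,b)+\tilde\gamma V^i(s')\big)\big]$$
with one of two value rules:
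$$\text{(max)}\quad V^i(s)=\max_aQ^i(s,a),\qquad\quad\text{(soft)}\quad V^i(s)=\frac1\beta\log\frac1{|A^i|}\sum_ae^{\beta Q^i(s,a)}.$$
The *response* $B^i(\pi^{-i})$ plays $a$ with probability proportional to $e^{\beta Q^i(s,a)}$. The max rule gives the BRSMG. The soft rule with $\alpha=1$ and $w=\mathrm{id}$ gives the usual entropy-regularized best response.

The hierarchy is $\pi^{i,k}=B^i(\pi^{-i,k-1})$, starting from arbitrary level-0 *anchors*. An anchor may also depend on the other player's current action, as in Tian et al.

An *equilibrium* satisfies $\pi^i=B^i(\pi^{-i})$ for both players. In an *$\varepsilon$-equilibrium*, the two sides are within $\varepsilon$ in $\ell_1$ at every state.

The *threshold* $\beta_c$ is the supremum of those $\beta_0$ such that, for all $\beta\le\beta_0$, every game has a unique equilibrium and the hierarchy converges to it from all anchors.

### 3.4 Effective Horizon

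Values lie in $[V_{\min},V_{\max}]$, whose endpoints solve $V=u(R+\tilde\gamma V)$ for $R=R_{\min}$ and $R=R_{\max}$. Let $\gamma$ and $\gamma_+$ be the least and greatest values of $\tilde\gamma u'(R+\tilde\gamma V)$ over the reward and value ranges. Since $\gamma_+<1$, both Bellman operators are contractions. Define
$$h=1-\gamma,\qquad H=\frac1h,\qquad\zeta=\frac{\gamma_+-\gamma}{h},\qquad D=V_{\max}-V_{\min},\qquad\lambda=\beta D.$$
For $\alpha=1$, we have $H=1/(1-\tilde\gamma)$, $\zeta=0$ and $D=\Delta H$. In general, $H\to\infty$ requires both $\alpha\to1$ and $\tilde\gamma\to1$. All limits hold $w$, $R_{\min}$ and $R_{\max}$ fixed.

**Lemma 1.** *As $H\to\infty$, $\zeta\to0$ and $D=(1+o(1))\Delta H$.*

The proof is in Section A of the supplementary material.

## 4 Policy Convergence Below the Threshold

For fully mixed policies, put
$$d(\pi,\pi')=\tfrac12\max_s\Big(\max_a\log\tfrac{\pi'(a|s)}{\pi(a|s)}-\min_a\log\tfrac{\pi'(a|s)}{\pi(a|s)}\Big).$$
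For pairs of policies, take the larger of the two distances.

**Theorem 1.** *Let $\Lambda=\lambda\Gamma/(1-\zeta)$, where $\Gamma=c_w\sqrt H$ under the soft rule and $\Gamma=c_w\sqrt H/2$ under the max rule. Under the max rule one may also take $\Gamma=(1+o(1))c_w\sqrt{H/8}$, with the $o(1)$ depending only on $w$ and $H$.*

*If $\Lambda<1$, then every game has a unique equilibrium $\pi^*$. From all anchors,*
$$d(\pi^k,\pi^*)\le\lambda\Lambda^{k-1}\qquad(k\ge1).$$

*Proof.* Section B shows that the response is $\Lambda$-Lipschitz for $d$. Fully mixed policies form a complete metric space, so Banach's theorem applies. Any two responses are within distance $\lambda$, which gives the bound at $k=1$. ∎

Thus, for fixed parameters, $O(\log(1/\varepsilon))$ levels give an $\varepsilon$-equilibrium. Each level needs $O(\log(1/\varepsilon))$ sweeps of value iteration, because the errors of successive levels sum geometrically.

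The same contraction limits inverse learning.

**Corollary 1.** *Let $\Lambda<1$ and $k'>k\ge1$. Suppose that the game, the anchors and the other agent's behavior are known. A test that distinguishes level $k$ from level $k'$, with error at most $1/3$ under each, needs at least $\frac49\lambda^{-2}\Lambda^{-2(k-1)}$ observed decisions.*

*Proof.* The two policies are at distance $d\le\lambda\Lambda^{k-1}$. By Hoeffding's lemma, each decision contributes at most $d^2/2$ to the relative entropy. By Pinsker's inequality, $N$ decisions give total variation at most $d\sqrt N/2$. This must be at least $1/3$. ∎

Without weighting, soft agents tolerate much greater precision.

**Proposition 1.** *Under the soft rule with $\alpha=1$ and $w=\mathrm{id}$, we have $\frac1{20}\le\beta_c\Delta H\le2$ for every discount factor.*

The proof is in Section D.

## 5 Hardness Above the Threshold

In the complexity statements, the model parameters are fixed and the game is the input.

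**Theorem 2.** *Use the max rule and fix $\delta>0$. There are $K,H_0,\varepsilon_0>0$ such that, whenever $H\ge H_0$ and*
$$\beta\Delta H^{3/2}\ge(1+\delta)\sqrt8/c_w,$$
*the following hold for games with $K$ actions per player and two reward values:*

*(i) some game has more than one equilibrium;*

*(ii) in some game, the hierarchy fails to converge from some anchors;*

*(iii) finding an $\varepsilon_0H^{-1/2}$-equilibrium is PPAD-hard.*

**Theorem 3.** *Use the soft rule and let $w\ne\mathrm{id}$. There are $C,K,H_0,\varepsilon_0>0$ such that (i)–(iii) hold whenever $H\ge H_0$ and $\beta\Delta H^{3/2}\ge C$. The games can be taken to be turn-based.*

*Proof outline.* The full proofs are in Section C. One player's actions drive a random walk, and the other player is paid according to its sign. A bias of order $H^{-1/2}$ at each step then changes the second player's value by a constant fraction of its range. This gives an amplifier, and amplifiers with gain above one can simulate circuits.

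The difficulty is to give the mover a large incentive at every step, while the other player expects the walk to continue for order $H$ steps. The players must therefore evaluate the future under different probability laws. The maximum creates this disagreement in Theorem 2, and probability weighting creates it in Theorem 3. ∎

Together, the results determine $\beta_c\Delta$ as follows.

| Value rule | $w=\mathrm{id}$ | $w\ne\mathrm{id}$ |
|---|---|---|
| max | $(\sqrt8+o(1))H^{-3/2}$ | $(\sqrt8/c_w+o(1))H^{-3/2}$ |
| soft | $\Theta(H^{-1})$, for $\alpha=1$ | $\Theta(H^{-3/2})$ |

In particular, take soft agents with $\alpha=1$, any fixed $w\neq\mathrm{id}$, and large $H$. Throughout the window
$$CH^{-3/2}\le\beta\Delta\le 1/(20H),$$
expected-utility agents reason their way to equilibrium in every game, while equilibrium for weighting agents is PPAD-hard.

Near the $H^{-3/2}$ threshold, all responses are within $O(H^{-1/2})$ of uniform. The accuracy in (iii) therefore has the largest possible order there.

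## 6 Conclusion

For long-horizon two-player BRSMGs with positive rewards, iterative reasoning converges in every game up to the asymptotic point at which equilibrium becomes PPAD-hard. For entropy-regularized agents with linear utility, any regular nonlinear weighting changes the exponent of the threshold.

These are worst-case results, and particular games may converge at much higher precision. We have not determined the leading constant under the soft rule, the exact threshold at a fixed horizon, or the effect of losses.

---

# Supplementary Material

## A Normalization and the Weighting Constant

**Proof of Lemma 1.** Let $x(R)$ solve $x=R+\tilde\gamma x^\alpha$, and let $x_-,x_+$ be its values at $R_{\min},R_{\max}$. Then $\gamma_+=\alpha\tilde\gamma x_-^{\alpha-1}$ and $\gamma=\alpha\tilde\gamma x_+^{\alpha-1}$.

In $R=x(1-\tilde\gamma x^{\alpha-1})$, the second factor is nondecreasing in $x$. Thus $x_+/x_-\le R_{\max}/R_{\min}$, and
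$$\zeta h\le(1-\alpha)\log(R_{\max}/R_{\min}).$$
Also, $1/x_-\le R_{\min}/x_-\le1-\gamma_+\le h$. Hence $\gamma\le H^{\alpha-1}$, so $(1-\alpha)\log H\le\log(1/\gamma)$. This gives $\zeta=O(1/\log H)$.

Finally, the fixed point of $V=u(R+\tilde\gamma V)$ satisfies $dV/dR=u'/(1-\tilde\gamma u')=(1+o(1))H$, uniformly in $R$. ∎

**Normalization.** From now on, rescale $V$ and $Q$ affinely to $[0,1]$, and call the results $v$ and $Q$. The precision becomes $\lambda$, and $Q=\mathbb C[X]$ with $X=\varphi(R,v(s'))$. The map $\varphi$ is increasing and satisfies
$$\gamma\le\partial_v\varphi\le\gamma+\zeta h,\qquad\varphi(R_{\min},0)=0,\qquad\varphi(R_{\max},1)=1.\tag{2}$$
Since $\varphi-\gamma v$ is nondecreasing in both arguments, we can write
$$X=hr+\gamma v(s'),\qquad r\in[0,1].\tag{3}$$
Here $r$ may depend on $v(s')$.

**Lemma 2.** *There are $n$, $t\in\{1/n,\dots,(n-1)/n\}$ and $\xi_1\ge\dots\ge\xi_n$ with the following properties. The $\xi_j$ have mean zero and variance one under the weights $w(j/n)-w((j-1)/n)$. The number*
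$$c=\sum_{j<n}(\xi_j-\xi_{j+1})\,\psi_t(w(j/n))$$
*is as close to $c_w$ as desired.*

*Proof.* Choose $t_0\in(0,1)$ that nearly attains $c_w$, and grid points $t_n\to t_0$. Let $\chi_n$ be the least concave majorant of the restriction of $\psi_{t_n}$ to $\{w(j/n):0\le j\le n\}$.

The functions $\psi_{t_n}$ converge uniformly to the continuous function $\psi_{t_0}$, and the grid mesh tends to zero. Hence $\chi_n\to\hat\psi_{t_0}$ uniformly. By concavity the derivatives converge almost everywhere. They are bounded by $2L$, so they also converge in $L^2$.

Let $\xi_j$ be the $j$th slope of $\chi_n$, divided by $\|\chi_n'\|_2$. The slope changes only where $\chi_n=\psi_{t_n}$. Summation by parts therefore gives $c=\|\chi_n'\|_2$. ∎

## B Proof of the Lipschitz Bound in Theorem 1

Join two fully mixed opponent policies $\pi,\pi'$ by a path
$$\pi_\theta(b|s)\propto\pi(b|s)e^{\theta z(s,b)},\qquad|z|\le1,\quad0\le\theta\le d(\pi,\pi').$$
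Dots denote derivatives in $\theta$. It suffices to prove that $\|\dot Q\|_\infty\le\Gamma/(1-\zeta)$ almost everywhere, because two responses are at distance at most $\lambda\|Q-Q'\|_\infty$.

The Bellman operator is a uniform contraction and is Lipschitz in $\theta$. So $v,Q,X$ are Lipschitz in $\theta$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. For almost every $\theta$, we may therefore differentiate using any maximizing action and any valid ordering of the outcomes.

**One step.** Fix $(s,a)$ and sort its outcomes. Put $y_j=w(G_j)$ and $\rho_j=y_j-y_{j-1}$. Let $\bar z$ be the mean of $z(s,\cdot)$ under $\pi_\theta$, and let $t=(1+\bar z)/2$. Summing the derivatives of the probabilities over the first $j$ outcomes, or over the others, gives
$$\dot G_j\le\min\{G_j(1-\bar z),\ (1-G_j)(1+\bar z)\}.$$
Hence $\dot y_j\le\psi_t(y_j)\le\hat\psi_t(y_j)$.

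Let $\sigma_j$ be the average of $\hat\psi_t'$ over $[y_{j-1},y_j]$. Then
$$\mathbb E_\rho\sigma=0,\qquad\mathbb E_\rho\sigma^2\le c_w^2,\qquad|\sigma|\le2L.\tag{4}$$
Differentiate (1), sum by parts, and use (2) and $\|\dot v\|_\infty\le\|\dot Q\|_\infty$. This gives
$$\dot Q(s,a)\le\mathbb E_\rho[\sigma X+\gamma\dot v(s')]+\zeta h\|\dot Q\|_\infty.\tag{5}$$

**Unrolling.** Let $\mu(\cdot|s)$ be a maximizing action under the max rule, and the response under the soft rule. In both cases $\dot v=\mathbb E_\mu\dot Q$ and $v\le\mathbb E_\mu Q$. The inequality is an equality under the max rule.

Start a chain at any $(s_0,a_0)$. Draw the opponent's actions from $\rho$ and later own actions from $\mu$. Iterating (5) gives
$$\dot Q(s_0,a_0)\le J+\zeta\|\dot Q\|_\infty,\qquad J=\sum_{\tau\ge0}\gamma^\tau\mathbb E[\sigma_\tau X_\tau].$$
Reversing the path gives the same type of bound for $-\dot Q$. It remains to prove $J\le\Gamma$.

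**Soft rule.** Put $q_\tau=Q(s_\tau,a_\tau)=\mathbb E[X_\tau|s_\tau,a_\tau]$. By (3) and Jensen's inequality, $\mathbb EX_\tau^2\le h+\gamma\mathbb Eq_{\tau+1}^2$. Telescoping gives
$$\sum_\tau\gamma^\tau\,\mathbb E\operatorname{Var}(X_\tau|s_\tau,a_\tau)\le1.$$
By (4) and Cauchy–Schwarz, $J\le c_w\sqrt H$.

**Max rule.** Now $X_\tau$ is the conditional expectation of $h\sum_{j\ge\tau}\gamma^{j-\tau}r_j$, given the history through the opponent's action at time $\tau$. The sums $M_j=\sigma_0+\dots+\sigma_{j-1}$ form a mean-zero martingale. Since $0\le r_j\le1$,
$$J=h\sum_{j\ge0}\gamma^j\mathbb E[r_jM_{j+1}]\le\frac h2\sum_{j\ge0}\gamma^j\,\mathbb E|M_{j+1}|.\tag{6}$$
The bound $\mathbb E|M_{j+1}|\le c_w\sqrt{j+1}$ and Jensen's inequality give $J\le c_w\sqrt H/2$.

For the sharp constant, (4) gives $\mathbb E_\rho e^{\pm\kappa\sigma}\le1+\frac12\kappa^2c_w^2e^{2L\kappa}$ for $\kappa>0$. Choose $\kappa=(1-o(1))\sqrt{2h}/c_w$ so that the right side is at most $1/\gamma$. Define
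$$\Psi(x)=|x|+e^{-\kappa|x|}/\kappa.$$
For all real $y$, we have $\Psi(y)\le y+e^{-\kappa y}/\kappa$, because $\sinh x\ge x$ for $x\ge0$. Thus, for $x\ge0$,
$$\gamma\,\mathbb E_\rho\Psi(x+\sigma)\le\Psi(x)-h|x|.$$
By symmetry this also holds for $x<0$. Telescoping yields $h\sum_j\gamma^j\mathbb E|M_j|\le\Psi(0)=1/\kappa$. By (6),
$$J\le\frac1{2\gamma\kappa}=(1+o(1))c_w\sqrt{H/8}.\qquad∎$$

## C Proofs of Theorems 2 and 3

### C.1 Reduction to Linear Utility

We build games for which $\lambda/\sqrt h\to\lambda_0$ as $h\to0$. For Theorem 2, take $\lambda_0=(1+\delta/2)\sqrt8/c_w$. For Theorem 3, we choose $\lambda_0$ below and take $C=2\lambda_0$.

By Lemma 1, the hypotheses give $\beta D>\lambda_0\sqrt h$ for small $h$. We use only two rewards, $R_{\min}$ and some $R'\le R_{\max}$. By continuity, we can choose $R'$ so that normalizing over this smaller range gives $\lambda=(\lambda_0+o(1))\sqrt h$. Property (2) persists, with the same $\gamma$ and $\zeta$.

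Label the two rewards $r=0$ and $r=1$. By (2),
$$|\varphi(R,v)-(hr+\gamma v)|\le\zeta h.$$
Against any opponent policy, replacing $\varphi$ by $hr+\gamma v$ therefore changes $Q$ by at most $\zeta$. It changes the response by $O(\lambda\zeta)=o(\lambda)$ in $\ell_1$.

We work in this *linear model* and allow approximate responses. An *$\varepsilon$-response* is within $\varepsilon$ in $\ell_1$ of the linear model's response at every state.

### C.2 Networks of Units

We use two odd, increasing functions, where $\Phi$ is the standard normal distribution function:
$$F_{\max}(x)=\frac x{\sqrt{1+x^2}},\qquad F_{\rm soft}(x)=2\Phi\big(\sqrt{\pi/2}\,x\big)-1.$$
Both are strictly concave on $[0,\infty)$ and have slope one at zero. Write $F$ for the one that matches the value rule.

Fix $n,t,\xi,c$ from Lemma 2. Under the max rule, take $c$ so close to $c_w$ that $g=c\lambda_0/\sqrt8>1$. Under the soft rule, take $c>0$ and $g=2$. The map $f(x)=F(gx)$ has a unique positive fixed point $m$, which attracts every positive starting point.

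A *network* is a finite set of *units*. Each unit $U$ has an owner, two inputs $U^+,U^-$ owned by the other player, and a bias $\theta_U\in\{0,\pm gm/2\}$.

We realize a network as a game in which both players have actions $1,\dots,K$, divided into $n$ equal groups. Let $j(b)$ be the group of $b$. Put $z_j=+1$ for $j\le tn$ and $z_j=-1$ otherwise. Rewards are zero unless specified.

The game has an absorbing sink. For each unit $U$ it also has the following states.

- **A tree.** Its nodes are the sequences of at most $N$ groups. Nodes of depth less than $N$ are *step states*.
- **A relay $o_U$.** Here the owner's action 1 leads to the root of the tree, and the owner's other actions lead to the sink.

If player $i$ owns $U$, its *output* is $Y_U(\pi^{-i})=2v^i(\text{root})-1$.

Let $\Pi$ be the set of policies within $3\lambda$ of uniform in $\ell_1$ at every state. For a constant $\kappa\in(0,1]$ chosen below, let $G_j(x)$ be the probability of groups $1,\dots,j$ under the distribution proportional to $\exp(\lambda\kappa xz_j/2)$.

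The opponent *pushes $U$ by at least $x$* if, at every step state of $U$ and for every $j$, it gives groups $1,\dots,j$ probability at least $G_j(x)$. Pushing by *at most* $x$ is defined by the reverse inequalities.

**Lemma 3.** *For every $\eta\in(0,1)$, there are $K$, $\kappa$, $\varepsilon_1\in(0,1]$ and, under the soft rule, $\lambda_0$, for which the following holds. If $h$ is sufficiently small and $\lambda/\sqrt h$ is sufficiently close to $\lambda_0$, every network has a realization with a bounded number of states per unit. For every unit $U$, with owner $i$:*

*(a) If $\pi^i\in\Pi$, then every $\varepsilon_1\lambda$-response to $\pi^i$ lies in $\Pi$ and pushes $U$ by at least $x_U-\eta$ and at most $x_U+\eta$, where*
$$x_U=\tfrac12\big(Y_{U^+}(\pi^i)-Y_{U^-}(\pi^i)\big).$$

*(b) If $\pi^{-i}\in\Pi$ pushes $U$ by at least $x\in[-2,2]$, then $Y_U\ge F(gx+\theta_U)-\eta$. If it pushes $U$ by at most $x$, then $Y_U\le F(gx+\theta_U)+\eta$.*

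### C.3 Proof of Lemma 3

**Common estimates.** Responses are within $e^\lambda-1\le2\lambda$ of uniform, which gives membership in $\Pi$. Put
$$\omega=\max\{w(2/K),\,1-w(1-2/K)\}.$$
This tends to zero as $K$ grows. For small $h$, policies in $\Pi$ play action 1 with probability at most $2/K$. Against such a policy, a relay is worth at most $\omega$ to the player who does not own it.

Uniformly for $|x|\le2$,
$$G_j(x)=\tfrac jn+\lambda\kappa x\min\{\tfrac jn(1-t),\,t(1-\tfrac jn)\}+O(\lambda^2).\tag{7}$$
The minimum is at least $n^{-2}$ for $0<j<n$. Changing each $Q$-value by at most $e_0$ changes the probability of any set of actions by at most $3\lambda e_0$. Thus (a) follows if, at each step state,
$$\big|Q^{-i}(s,b)-\text{const}(s)-\kappa x_Uz_{j(b)}/2\big|\le e_0,\qquad3e_0+\varepsilon_1\le\frac{\kappa\eta}{2n^2}.\tag{8}$$

For (b), define a *reference walk*. Its steps are independent and equal $\xi_j$ with probability $w(G_j(x))-w(G_{j-1}(x))$. By (7) and Lemma 2, a step has
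$$\text{mean }c\lambda\kappa x/2+o(\lambda),\qquad\text{variance }1+o(1).\tag{9}$$

Suppose that outcomes are nonincreasing in the group index. By (1), pushing by at least $x$ makes their weighted value at least their expectation under a reference step. Pushing by at most $x$ gives the reverse inequality. We call this the *comparison property*.

**The max rule.** Take $\kappa=1$ and $N=\lceil h^{-2}\rceil$. Give the node $(j_1,\dots,j_\tau)$ the position
$$\xi_{j_1}+\dots+\xi_{j_\tau}+\tau\theta_U\sqrt{2h}.$$
At a step state, the owner's action 1 leads to child $j(b)$. It pays the owner $r=1$ if the current position is positive. Every other action of the owner leads to $o_{U^+}$ if $z_{j(b)}=1$, and to $o_{U^-}$ otherwise. Nodes of depth $N$ lead to the sink.

The opponent owns $U^\pm$, so it values these relays at $\gamma(1+Y_{U^\pm})/2$. The outcome in which the owner plays 1 has weight at most $\omega$. Hence (8) holds with $e_0=\omega+2h$, once $K$ is large and $\varepsilon_1$ is small. This proves (a).

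Let $W(s)$ be the owner's expected discounted reward from always playing 1, when the groups follow the reference walk. At each depth, $W$ is nondecreasing in the position. All other actions are worth at most $\omega$ to the owner. Backward induction and the comparison property give $v^i\ge W$ when the push is at least $x$, and $v^i\le W+\omega$ when it is at most $x$.

Apply the central limit theorem for bounded triangular arrays at depths $\lfloor y/h\rfloor$, using (9). Dominated convergence then gives
$$W(\text{root})\to\int_0^\infty e^{-y}\Phi(\mu\sqrt y)\,dy=\frac12+\frac{\mu}{2\sqrt{2+\mu^2}},$$
where
$$\mu=c\lambda_0x/2+\sqrt2\,\theta_U=\sqrt2\,(gx+\theta_U).$$
The integral is evaluated by parts. The limit equals $(1+F_{\max}(gx+\theta_U))/2$. It holds along every convergent sequence of values of $x$, and hence uniformly on $[-2,2]$. Taking $\omega\le\eta/4$ proves (b).

**The soft rule.** First suppose that $w(p)>p$ for some $p$, which we may take rational. Choose positive integers $A,B$ and a real number $q$ with
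$$p<\frac B{A+B}<q<w(p).$$
Take $K$ divisible by $n$ and by the denominator of $p$.

A *switch* is a collection of states indexed by a counter $y$, which starts at 1. A fraction $p$ of the opponent's actions decrease $y$ by $A$, and the others increase it by $B$. The switch *returns* when $y\le0$ and *exits* when $y\ge M=\lceil h^{-1/4}\rceil$. The counter drifts upward under uniform play, but downward if the decrease has weight at least $q$.

At a step state, the opponent's action $b$ leads to a switch. On return, play continues at child $j(b)$. On exit, it goes to $o_{U^+}$ if $z_{j(b)}=1$, and to $o_{U^-}$ otherwise. The owner's action is irrelevant at step states and in switches, so the game is turn-based.

Take $N=\lfloor\tau_0/h\rfloor$, with $\tau_0>0$ chosen below. Define positions as before, but with bias $\theta_U\sqrt{\pi h/(2\tau_0)}$ per step. Nodes of depth $N$ are absorbing. They pay the owner $r=1$ forever if their position is positive.

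*The opponent's evaluation.* By Hoeffding's lemma, a soft value is within $\lambda/8$ of the average of its $Q$-values. The opponent therefore values $o_{U^\pm}$ at $(1+Y_{U^\pm})/(2K)+o(1)$.

Under uniform play, a switch has expected duration $O(M)$ by Wald's identity. Its exit probability tends to the probability $p_\infty>0$ that the counter never returns. Discounting and the soft-value errors contribute $O((h+\lambda)M)=o(1)$ in total. So the opponent values a switch at
$$p_\infty\cdot(\text{exit value})+(1-p_\infty)\cdot(\text{return value})+o(1).$$
By backward induction, the opponent's value at a tree node depends only on its depth. The return value is therefore the same for all $b$. Thus (8) holds with $\kappa=p_\infty/K$ and $e_0=o(1)$, once $\varepsilon_1$ is small. This proves (a).

*The owner's evaluation.* Let $v_0$ be the owner's value on return from a switch. We claim that, against any policy in $\Pi$,
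$$v_0-C_0h\le v^i(\text{entry})\le\max\{v_0,\omega\},\tag{10}$$
where $C_0$ depends only on $w$. The upper bound holds because switches pay nothing and the exit is worth at most $\omega$.

For the lower bound, put $d_0=qA-(1-q)B>0$. Choose $\mu>0$ with $qe^{-\mu A}+(1-q)e^{\mu B}\le1$, and set
$$\phi(y)=v_0-h(y+A)/d_0-e^{\mu(y-M)},\qquad-A<y<M+B.$$
This function is decreasing. It is at most $v_0$ on return and at most zero on exit.

When $\phi$ is evaluated at the next counter value, the decrease is the better outcome. Its weight is $w(p+O(\lambda))\ge q$. Hence $\mathbb C[\phi(y')]\ge\phi(y)+h$. Since $\phi\le1$, it follows that $\gamma\,\mathbb C[\phi(y')]\ge\phi(y)$.

If $\max(\phi-v^i)$ were positive, it would be attained inside the switch. The last inequality would then bound it by $\gamma$ times itself. Therefore $v^i\ge\phi$. Evaluating at $y=1$ proves (10), since $e^{-\mu(M-1)}=o(h)$.

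Let $W(s)$ now be the probability that the reference walk from $s$ ends at a positive position. Backward induction, (10) and the comparison property give the following bounds at the root:

- $v^i\ge W-(C_0+1)\tau_0$ when the push is at least $x$;
- $v^i\le W+\omega$ when the push is at most $x$.

Choose $K$ and $\tau_0$ so that both errors are at most $\eta/4$. Then choose $\lambda_0$ so that $c\lambda_0\kappa\sqrt{\tau_0}/2=2\sqrt{\pi/2}$. By (9) and the central limit theorem,
$$W(\text{root})\to\Phi\big(\sqrt{\pi/2}\,(2x+\theta_U)\big)$$
uniformly in $x$. This proves (b).

*The remaining case.* Suppose that $w\le\mathrm{id}$ and $w\ne\mathrm{id}$. Replace $r,v,Q$ by $1-r,1-v,1-Q$. This replaces $w$ by $w^*(p)=1-w(1-p)$ and $\lambda$ by $-\lambda$. The function $w^*$ satisfies Assumption 1 and exceeds the identity somewhere.

Apply the construction to $w^*$, with outputs defined from the reflected values. The bound $\lambda/8$ on the soft-value error still holds. The only change is that the response tilts in the opposite direction, which we correct by exchanging the exits $o_{U^+}$ and $o_{U^-}$. ∎

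### C.4 From Units to Theorems 2 and 3

Give every unit $U$ a twin $\bar U$ with the same owner, exchanged inputs and opposite bias. The constant $\eta$ below depends only on $F$ and $g$. In particular, $C=2\lambda_0$ in Theorem 3 depends only on $w$.

**Parts (i) and (ii).** Take units $P_1,P_2$, owned by players 1 and 2, with zero bias. The inputs of $P_1$ are $(P_2,\bar P_2)$. The inputs of $P_2$ are $(P_1,\bar P_1)$ in a first game and $(\bar P_1,P_1)$ in a second.

Let $\Pi^{-i}_+$ consist of the policies in $\Pi$ that push $P_i$ by at least $m/2$ and $\bar P_i$ by at most $-m/2$. Define $\Pi^{-i}_-$ by exchanging the twins. These two sets are nonempty, compact, convex and disjoint.

Choose $\eta$ with $f(m/2)\ge m/2+2\eta$. Against a policy in $\Pi^{-i}_+$, Lemma 3(b) gives
$$(Y_{P_i}-Y_{\bar P_i})/2\ge m/2+\eta.$$
The symmetric bound holds for $\Pi^{-i}_-$. By Section C.1, responses in the original model are $\varepsilon_1\lambda$-responses, so Lemma 3(a) applies to them.

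In the first game, the continuous map $B^2\circ B^1$ therefore preserves each of $\Pi^2_+$ and $\Pi^2_-$. Brouwer's theorem gives two equilibria. In the second game, it maps each set into the other. With player 2's anchor in $\Pi^2_+$, that player's even levels alternate between the two sets and cannot converge.

**Part (iii).** An instance of Pure-Circuit has nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to these rules.

- A NOR gate outputs 1 if both inputs are 0. It outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al. 2022, Theorem 2.1).

Put $\varepsilon_0=\varepsilon_1\lambda_0/4$. For small $h$, the policies of an $\varepsilon_0\sqrt h$-equilibrium lie in $\Pi$ and are $\varepsilon_1\lambda$-responses to each other. Since $F$ is 1-Lipschitz, Lemma 3 gives
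$$|Y_U-F(gx_U+\theta_U)|\le(1+g)\eta.$$
In particular, $|Y_U+Y_{\bar U}|\le2(1+g)\eta$. By using inputs $(P,\bar P')$ or $(\bar P,P')$, a unit can therefore compute
$$F\big(\pm g(Y_P+Y_{P'})/2+\theta_U\big)$$
with error at most $(1+g)^2\eta$. Here $P,P'$ are any units of the other player, possibly equal.

Choose an odd $\ell$ such that $f^{\ell+1}(m/4)>15m/16$ and $f^\ell(1)<17m/16$. Represent each circuit node by the last unit of a chain of $\ell+1$ units. Owners alternate along the chain, starting with player 2 and ending with player 1.

The first unit of a chain computes $f(x)$, where
$$x=-\frac{Y+Y'}2-\frac m2\quad\text{for NOR},\qquad x=Y\pm\frac m2\quad\text{for the two outputs of PURIFY},$$
and $Y,Y'$ are the signals of the input nodes. Each later unit applies $f$ to its predecessor.

Choose $\eta$ so small that the accumulated error in a chain is below $m/32$. Every node signal then has magnitude at most $35m/32$. If $|x|\ge m/4$, the signal has the sign of $x$ and magnitude at least $29m/32$.

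Estimate the signals to within $m/32$. For fixed parameters, this takes a constant number of value-iteration sweeps and a fixed finite table for $w$. Decode estimates of at least $7m/8$ as 1, estimates of at most $-7m/8$ as 0, and all others as $\bot$.

A node with $|x|\ge m/4$ is decoded according to the sign of $x$. A node decoded as 0 or 1 has a signal of the corresponding sign and of magnitude at least $27m/32$. We check the gates.

- At a NOR gate, two inputs 0 give $x\ge11m/32$. An input 1 gives $x\le-3m/8$.
- At a PURIFY gate, one of $Y\pm m/2$ always has magnitude at least $m/2$. If the input is decoded as 0 or 1, both have its sign and magnitude at least $11m/32$.

All gates are satisfied. The game has size linear in the circuit, and the decoding takes polynomial time. ∎

## D Proof of Proposition 1

Here $\lambda=\beta\Delta H$ and $X=hr+\gamma v(s')$.

**Upper bound.** Consider a single decision state with two actions per player. Matching gives both players $r=1$ forever, and mismatching gives them $r=0$ forever. In terms of the difference $x$ between the two action probabilities, the response is $x\mapsto\tanh(\lambda x/2)$. For $\lambda>2$, there are several equilibria.

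**Lower bound.** Let $\lambda\le1/20$. Expectations and standard deviations at a state now refer to independent uniform actions. For the chain generated by those actions, define
$$\|g\|_*=\max_s\sum_{\tau\ge0}\gamma^\tau\mathbb E_s|g(s_\tau)|,\qquad[Z]=\|\operatorname{Var}Z\|_*^{1/2}.$$
The bracket is a seminorm, and $\|\operatorname{sd}Z\operatorname{sd}Z'\|_*\le[Z][Z']$.

If $y=\gamma\mathbb Ey(s')+g$, then $\operatorname{Var}(\gamma y(s'))\le\gamma\mathbb Ey(s')^2-y^2+2|yg|$. Summing along the chain gives
$$\|y\|_\infty\le\|g\|_*,\qquad[\gamma y(s')]^2\le2\|y\|_\infty\|g\|_*.\tag{11}$$

Represent a policy by its density $\ell$ relative to uniform play. All responses have density at most $e^\lambda$, so we consider only such policies.

Let $Q,\tilde Q$ take values in $[0,1]$, with response densities $\ell^+,\tilde\ell^+$ and soft values $v,\tilde v$. Differentiating along the segment between them gives
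$$\operatorname{sd}(\ell^+-\tilde\ell^+)\le\lambda e^\lambda\operatorname{sd}(Q-\tilde Q),\qquad v-\tilde v=\mathbb E[m(Q-\tilde Q)].\tag{12}$$
Here $m$ is the average response density along the segment. It satisfies $m\le e^\lambda$ and $\operatorname{sd}m\le\lambda e^\lambda(\operatorname{sd}Q+\operatorname{sd}\tilde Q)/2$.

For an opponent density $\ell$, we have $Q=\mathbb E_b[\ell X]$. Therefore $\operatorname{sd}Q\le e^\lambda\operatorname{sd}X$. Also, $\operatorname{sd}(m\ell)\le e^\lambda\operatorname{sd}m+\operatorname{sd}\ell$.

*An absorbing set.* Take $\tilde Q=0$ in (12). Apply (11) to $y=v-\frac12$, for which
$$g=h(\mathbb Er-\tfrac12)+\mathbb E[(m\ell-1)X].$$
This gives $[\gamma v(s')]^2\le\frac12+[m\ell][X]$. Since $[hr]^2\le\frac14$,
$$[X]^2\le\tfrac32+2[\ell][X]+\lambda e^{3\lambda}[X]^2.$$
Consequently,
$$[X]\le1.27+2.13[\ell],\qquad[\ell^+]\le0.08+0.12[\ell].$$
The set where both players have $[\ell]\le0.1$ is therefore invariant. It contains every equilibrium, and every hierarchy eventually enters it. On this compact set, $[X]\le1.5$.

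*Contraction.* Take two opponent densities $\ell,\tilde\ell$ in this set. Put $d_*=[\ell-\tilde\ell]$ and $Z=X-\tilde X$. The bracket is a metric on densities, because their means are one. We have
$$Q-\tilde Q=\mathbb E_b[(\ell-\tilde\ell)X]+\mathbb E_b[\tilde\ell Z].\tag{13}$$
Apply (11) to $y=v-\tilde v$. By (12) and (13),
$$g=\mathbb E[m(\ell-\tilde\ell)(X-\mathbb EX)]+\mathbb E[(m\tilde\ell-1)Z].$$
The preceding bounds give $[m\tilde\ell]\le0.19$. Hence
$$[Z]\le\sqrt2\,\|g\|_*\le\sqrt2\,(1.58\,d_*+0.19[Z]),$$
so $[Z]\le3.1\,d_*$. Finally, (12) and (13) give
$$[\ell^+-\tilde\ell^+]\le\lambda e^\lambda\big(d_*/2+e^\lambda[Z]\big)\le d_*/4.$$
The joint response map is a contraction on the absorbing set. The equilibrium is therefore unique, and every hierarchy converges to it. ∎
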